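\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp limits on operator-valued relaxation in variable metric
forward-backward splitting for convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider variable metric forward-backward splitting for a solvable convex
problem $\min f+g$ in a Hilbert space, with the relaxation parameters replaced by
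linear operators $\Lambda_k$. The products of step size and metric obey the usual
monotonicity condition, and $\rho$ bounds their norms times the Lipschitz constant
of $\nabla f$. The operators need not commute with the metrics and may change
arbitrarily, subject to $\|\Lambda_k-\lambda I\|\le\sigma\lambda$ in the current
metric, where $0<\sigma<1$. We prove that some $\lambda>0$ guarantees a vanishing
residual if and only if $\sigma<2\sqrt{1+\rho}/(2+\rho)$. For self-adjoint
operators, the identity metric and $\rho=1$, this is a critical spectral ratio of
$17+12\sqrt2$. We also find the exact condition under which every
$\lambda\in(0,1]$ gives this guarantee. In the convergent cases the objective
values at the forward-backward points tend to the minimum, and under quadratic
growth the iterates converge linearly. The matching counterexamples are
feasibility problems for two subspaces in dimension at most four. The first
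threshold comes from a smooth convex envelope whose scaled gradient approximates
the forward-backward residual with the best possible relative error,
$\rho/(2+\rho)$.

\section{Introduction}

Consider, in a real Hilbert space $H$, the inclusion
\begin{equation}\label{incl}
0\in Ax+Bx,
\end{equation}
with $A$ maximal monotone and $B$ $\beta$-cocoercive. Forward-backward splitting
\cite{LM} solves it by alternating an explicit step for $B$ with an implicit step
for $A$. Combettes and V\~u \cite{CV} allowed the metric to vary. Without error
terms, their scheme reads
\begin{equation}\label{scalar}
x_{k+1}=x_k+\lambda_k(T_kx_k-x_k),\qquad
T_k=(I+\gamma_kU_kA)^{-1}(I-\gamma_kU_kB),
\end{equation}
where the $U_k$ are self-adjoint and strongly positive, and $\lambda_k\le1$. For
$U_k=I$, Combettes and Yamada \cite{CY} raised the bound on $\lambda_k$ to
$2-\gamma_k/(2\beta)$. Cui, Tang and Zhu \cite{CTZ} obtained the bound
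$2-\gamma_k\|U_k\|/(2\beta)$ for variable metrics; see also Glaudin \cite{Gl}.
They applied their theorems to variational inequalities, to split feasibility and
to the problem
\begin{equation}\label{prob}
\min_{x\in H}\ F(x):=f(x)+g(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower
semicontinuous and convex. This is \eqref{incl} with $A=\partial g$ and
$B=\nabla f$.

Cui, Tang and Zhu also point to a second way of enlarging the set of relaxation
parameters. Sim\~oes \cite[Chapter 5]{Si} replaced the scalars by linear
operators, which gives
\begin{equation}\label{alg}
x_{k+1}=x_k+\Lambda_k(T_kx_k-x_k).
\end{equation}
As reported in \cite{CTZ}, his operators are self-adjoint and strongly positive,
with eigenvalues below one. A relaxation operator is also studied by Xue
\cite{Xue}. The Fej\'er argument behind \eqref{scalar} can be adapted to
\eqref{alg} when the operators $(\Lambda_kU_k)^{-1}$ can themselves serve as the
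metrics. For self-adjoint $\Lambda_k$, this requires $\Lambda_k$ to commute with
$U_k$, and it restricts the way $\Lambda_k$ changes with $k$.

This paper asks how far $\Lambda_k$ may be from a scalar when no such structure
is assumed. We require only that
\begin{equation}\label{ball}
\|\Lambda_k-\lambda I\|_k\le\sigma\lambda\qquad(k\ge0),
\end{equation}
where $\lambda>0$, $0<\sigma<1$, and $\|\cdot\|_k$ is the operator norm of the
metric used at step $k$. If $\Lambda_k$ is self-adjoint and commutes with $U_k$,
then \eqref{ball} says that its spectrum lies in
$[(1-\sigma)\lambda,(1+\sigma)\lambda]$. For the general inclusion \eqref{incl}, no
$\sigma>0$ is tolerated (Proposition \ref{mono}). We therefore concentrate on
\eqref{prob}, and write $\rho$ for an upper bound on $L\gamma_k\|U_k\|$.

Two lines of earlier work bear on the question. For $g=0$ and a fixed metric,
\eqref{alg} is the gradient method with a relative error; see, for example,
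\cite{dKGT}. The descent lemma then gives the exact condition
$\lambda(1+\sigma)\rho<2$, so a small $\lambda$ compensates for any $\sigma<1$.
For general $g$, the closest tool is the forward-backward envelope of Patrinos
and Bemporad \cite{PB}, developed by Stella, Themelis and Patrinos \cite{STP}.
For $U_k=I$, $\gamma_k=\gamma$ and $f$ of class $C^2$, its gradient is
$\gamma^{-1}(I-\gamma\nabla^2f(x))(x-Tx)$. A multiple of this gradient
approximates the residual $x-Tx$ with relative error $\rho/(2-\rho)$, which is
useful only when $\rho<1$.

We prove three sharp results. In the last two, the operators $\gamma_kU_k$
satisfy the monotonicity condition imposed on the metrics in \cite{CV,CTZ}, and
$c=\sqrt{1-\sigma^2}$.
\begin{enumerate}
\item For every $\rho>0$, the residual is approximated with relative error
$\rho/(2+\rho)$ by the gradient of a smooth convex function. No smaller constant
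holds for all problems, even if nonconvex functions are allowed
(Theorem \ref{T1}).
\item There is a $\lambda>0$ for which \eqref{ball} guarantees $x_k-T_kx_k\to0$ on
all solvable problems \eqref{prob} if and only if $\rho<2c/(1-c)$. Otherwise the
iterates can grow geometrically, however small $\lambda$ is (Theorem \ref{T2}).
\item The guarantee holds for all $\lambda\in(0,1]$, or equivalently for
$\lambda=1$, if and only if $\rho<\rho_1(\sigma)$. Here $\rho_1(\sigma)$ equals the
gradient method's bound $2/(1+\sigma)$ up to $\sigma=0.5436\ldots$, and equals
$c(2+c)/(1+c)$ from there on (Theorem \ref{T3}).
\end{enumerate}
In the convergent cases we also obtain convergence of objective values and
gradients, and linear convergence of the iterates under quadratic growth. Weak
convergence of the iterates needs some additional assumption (Remark \ref{weak}).
We do not determine the exact threshold for a prescribed $\lambda\ne1$.

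Section 2 collects notation and standard facts. Section 3 contains the envelope,
the convergence theorems and the counterexamples. Section 4 returns to the
applications treated in \cite{CTZ}, and Section 5 evaluates the thresholds at the
step sizes used there. Section 6 concludes.

\section{Preliminaries}

We write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions on
$H$. For a nonempty closed convex set $C$, the symbols $\delta_C$, $d_C$ and $P_C$
denote its indicator function, distance function and projector. The set
$\mathcal P_\alpha(H)$ consists of the bounded self-adjoint operators $V$ with
$V\succeq\alpha I$. For $\alpha>0$ and $V\in\mathcal P_\alpha(H)$, the space
$H_{V^{-1}}$ is $H$ with the scalar product $\ip{V^{-1}x}{y}$.

The first two lemmas are standard; see \cite[Theorem 18.15 and Lemma 5.31]{BC}.

\begin{lemma}\label{smooth}
For a convex Fr\'echet differentiable function $h:H\to\R$ and $\ell>0$, each of
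the following inequalities, required for all $u,v\in H$, is equivalent to the
$\ell$-Lipschitz continuity of $\nabla h$:
\begin{align}
h(v)&\le h(u)+\ip{\nabla h(u)}{v-u}+\tfrac{\ell}{2}\|v-u\|^2,\label{desc}\\
h(u)&\le h(v)+\ip{\nabla h(u)}{u-v}
 -\tfrac1{2\ell}\|\nabla h(u)-\nabla h(v)\|^2,\label{interp}\\
\|\nabla h(u)-\nabla h(v)\|^2&\le\ell\,\ip{\nabla h(u)-\nabla h(v)}{u-v}.
\label{coco}
\end{align}
\end{lemma}

\begin{lemma}\label{seq}
Let $E_k,d_k,\eta_k\ge0$ satisfy $E_{k+1}\le(1+\eta_k)E_k-d_k$ and
$\sum\eta_k<\infty$. Then $\{E_k\}$ converges and $\sum d_k<\infty$.
\end{lemma}

The next lemma reduces one step of \eqref{alg} to the case of the identity metric
and step size one.

\begin{lemma}\label{metric}
Let $f,g$ be as in \eqref{prob}, let $\alpha>0$ and let
$V\in\mathcal P_\alpha(H)$. In $H_{V^{-1}}$, the proximity operator of $g$ is
$(I+V\partial g)^{-1}$, and the gradient of $f$ is $V\nabla f$ and is
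$L\|V\|$-Lipschitz.
\end{lemma}

\begin{proof}
The identity $\ip uy=\ip{Vu}{y}_{V^{-1}}$ identifies the gradient and the
subdifferential in $H_{V^{-1}}$. If $u=\nabla f(x)-\nabla f(y)$, then
$\|Vu\|_{V^{-1}}^2\le\|V\|L^2\|x-y\|^2\le\|V\|^2L^2\|x-y\|_{V^{-1}}^2$.
\end{proof}

The last lemma will turn relative errors into self-adjoint relaxation operators.

\begin{lemma}\label{refl}
Let $r\ne0$ and $\|v-\lambda r\|\le\sigma\lambda\|r\|$. There is a self-adjoint
$\Lambda$ with $\Lambda r=v$ and $\|\Lambda-\lambda I\|\le\sigma\lambda$.
\end{lemma}

\begin{proof}
Let $t=\|v-\lambda r\|/\|r\|$. The vectors $tr$ and $v-\lambda r$ have the same
norm, so the first is mapped to the second by an operator $R$ which is the
identity or a reflection in a hyperplane. Take $\Lambda=\lambda I+tR$.
\end{proof}

\section{Forward-backward splitting with relaxation operators}

Let $\rho>0$, $\lambda>0$ and $\sigma\in(0,1)$, and put
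\[
s=\frac{\rho}{2+\rho},\qquad c=\sqrt{1-\sigma^2}.
\]
We study \eqref{alg} with $A=\partial g$ and $B=\nabla f$ under the following
assumptions.
\begin{itemize}
\item[(H1)] $f:H\to\R$ is convex with an $L$-Lipschitz gradient, $L>0$,
$g\in\Gamma_0(H)$, and the set $\Omega$ of minimizers of $F$ is nonempty. We write
$F_*=\min F$.
\item[(H2)] For some $\alpha>0$ and some summable sequence $\eta_k\ge0$, the
operators $V_k=\gamma_kU_k$ satisfy
\[
V_k\in\mathcal P_\alpha(H),\qquad L\|V_k\|\le\rho,\qquad
(1+\eta_k)V_{k+1}\succeq V_k .
\]
\item[(H3)] The bounded linear operators $\Lambda_k$ satisfy \eqref{ball}, where
$\|\cdot\|_k$ denotes the norm of $H_{V_k^{-1}}$ and the induced operator norm.
\end{itemize}
The last part of (H2) follows from the same condition on $\{U_k\}$ if
$\{\gamma_k\}$ is bounded away from zero and has bounded variation, as in
\cite[Theorem 3.2]{CTZ}. Under (H2), the norms $\|\cdot\|_k$ are equivalent to
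$\|\cdot\|$ uniformly in $k$, and
\begin{equation}\label{norms}
\|x\|_{k+1}^2\le(1+\eta_k)\|x\|_k^2 .
\end{equation}

Statements about a single step are made in the \emph{normalized setting}: $f$ is
convex with a $\rho$-Lipschitz gradient, $g\in\Gamma_0(H)$, and
$T=\prox_g\circ(I-\nabla f)$. By Lemma \ref{metric}, they apply to $T_k$ in
$H_{V_k^{-1}}$. In this setting, if $p=Tx$ and $r=x-p$, then
\begin{equation}\label{sub}
r-\nabla f(x)\in\partial g(p).
\end{equation}

We begin with four lemmas. The case $\tau=0$ of the first is the usual proximal
gradient inequality. Its proof combines instances of \eqref{interp}, as is done
in performance estimation \cite{THG}.

\begin{lemma}\label{three}
In the normalized setting, let $x\in H$, $q\in\dom g$, $r=x-Tx$ and $e=x-q$. For
every $\tau\in[0,1)$,
\begin{equation}\label{threeeq}
F(Tx)\le F(q)+\ip r{e-r}+\frac{\rho}{2(1-\tau^2)}\|r-\tau e\|^2 .
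\end{equation}
\end{lemma}

\begin{proof}
The function $D(u)=f(x-u)-f(x)+\ip{\nabla f(x)}u$ is convex with a
$\rho$-Lipschitz gradient, and $D(0)=0$, $\nabla D(0)=0$. Since $Tx-q=e-r$,
relation \eqref{sub} gives
\[
F(Tx)-F(q)\le\ip r{e-r}+D(r)-D(e).
\]
Let $a=\nabla D(r)$ and $b=\nabla D(e)$. Apply \eqref{interp} to $D$ with
$(u,v)=(r,e)$, $(r,0)$, $(0,e)$, and add the results with weights $\tau$,
$1-\tau$, $1-\tau$. We get
\[
D(r)-D(e)\le\ip a{r-\tau e}
-\frac1{2\rho}\Big((1-\tau^2)\|a\|^2+\|b-\tau a\|^2\Big).
\]
Dropping the last square and maximizing over $a$ proves \eqref{threeeq}.
\end{proof}

For $\theta\in(0,1]$ and $\nu>0$, define the envelope
$\Psi(x)=\inf_{q\in H}\Phi(x,q)$, where
\begin{equation}\label{env}
\Phi(x,q)=g(q)+\theta f\Big(x-\frac{x-q}{\theta}\Big)+(1-\theta)f(x)
+\frac\nu2\|x-q\|^2 .
\end{equation}
For $\theta=1$, $\Psi$ is a Moreau envelope of $F$. The forward-backward envelope
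of \cite{PB} is the formal limit $\theta\to+\infty$ with $\nu=1$. The best value of
$\theta$ will turn out to lie on the other side of $1$.

\begin{lemma}\label{envl}
In the normalized setting, let $\xi=1/\theta-1$ and $\ell=\nu+\rho\xi$.

\noindent\emph{(i)} $\Phi(x,q)\ge F(q)+\frac\nu2\|x-q\|^2$ for all $x,q\in H$.

\noindent\emph{(ii)} $\Phi(x,\cdot)$ has a unique minimizer $q$. The function
$\Psi$ is convex and has the $\ell$-Lipschitz gradient
\[
\nabla\Psi(x)=\nu(x-q)+(1-\theta)\big(\nabla f(x)-\nabla f(y)\big),
\qquad y=x-\frac{x-q}\theta .
\]

\noindent\emph{(iii)} $|\Psi(x)-F(Tx)|\le C_0\|x-Tx\|^2$, where $C_0$ depends only
on $\rho$, $\theta$ and $\nu$.
\end{lemma}

\begin{proof}
(i) With $y=x-(x-q)/\theta$ we have $q=\theta y+(1-\theta)x$, and $f$ is convex.

(ii) The function $\Phi$ is jointly convex, and $\Phi(x,\cdot)$ is strongly
convex and belongs to $\Gamma_0(H)$. Hence the minimizer exists and is unique, and
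$\Psi$ is finite and convex. For any fixed $q\in\dom g$ we have
$y=q/\theta-\xi x$. Therefore $\Phi(\cdot,q)$ is differentiable, its gradient is
given by the displayed expression, and this gradient is Lipschitz with constant
$\nu+(1-\theta)\rho(1+\xi)=\ell$.

Now let $q$ be the minimizer at $x$, and let $w=\nabla_x\Phi(x,q)$. By
\eqref{desc},
\[
\Psi(x+h)\le\Phi(x+h,q)\le\Psi(x)+\ip wh+\tfrac\ell2\|h\|^2 .
\]
By convexity,
$\Psi(x+h)\ge2\Psi(x)-\Psi(x-h)\ge\Psi(x)+\ip wh-\frac\ell2\|h\|^2$. Thus
$\nabla\Psi(x)=w$, and $\nabla\Psi$ is $\ell$-Lipschitz by Lemma \ref{smooth}.

(iii) Let $p=Tx$ and $r=x-p$. At the point $p$, the function $\Phi(\cdot,p)$ has
value $F(p)$ and gradient zero. So $\Psi(x)\le\Phi(x,p)\le F(p)+\frac\ell2\|r\|^2$.
Conversely, \eqref{threeeq} with $\tau=0$ gives, for $q\in\dom g$,
\[
F(p)\le F(q)+\frac\nu2\|x-q\|^2+\Big(\frac1{2\nu}+\frac\rho2\Big)\|r\|^2 .
\]
Apply (i) and minimize over $q$.
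\end{proof}

Let $\Psi_k$ denote the envelope formed in $H_{V_k^{-1}}$, that is, with the norm
$\|\cdot\|_k$ in \eqref{env}.

\begin{lemma}\label{conv}
Assume \emph{(H1)--(H3)}, and let $r_k=x_k-T_kx_k$. Suppose that, for some fixed
$\theta\in(0,1]$, $\nu>0$ and $\delta>0$,
\begin{equation}\label{decrease}
\Psi_k(x_{k+1})\le\Psi_k(x_k)-\delta\|r_k\|_k^2\qquad(k\ge0).
\end{equation}
Then the following hold.
\begin{itemize}
\item[\emph{(P1)}] $\sum_k\|x_k-T_kx_k\|^2<\infty$.
\item[\emph{(P2)}] $F(T_kx_k)\to F_*$, and $\nabla f(x_k)\to\nabla f(x^*)$ for
every $x^*\in\Omega$.
\item[\emph{(P3)}] Every weak sequential cluster point of $\{x_k\}$ lies in
$\Omega$. If $F$ is coercive and $\Omega=\{x^*\}$, then $x_k\rightharpoonup x^*$.
\item[\emph{(P4)}] If $F$ has quadratic growth, that is,
$F-F_*\ge\mu\,d_\Omega^2$ for some $\mu>0$, then $\{x_k\}$ converges in norm, at an
R-linear rate, to a point of $\Omega$.
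\end{itemize}
\end{lemma}

\begin{proof}
Let $p_k=T_kx_k$ and $E_k=\Psi_k(x_k)-F_*$. The constants $C_1,C_2,\ldots$ below
do not depend on $k$. By Lemma \ref{envl}(i), the first three terms of \eqref{env}
add up to at least $F_*$, and they do not involve the metric. Hence \eqref{norms}
gives $0\le\Psi_{k+1}-F_*\le(1+\eta_k)(\Psi_k-F_*)$, and so
\begin{equation}\label{rec}
0\le E_{k+1}\le(1+\eta_k)\big(E_k-\delta\|r_k\|_k^2\big).
\end{equation}
By Lemma \ref{seq}, $\{E_k\}$ converges and (P1) holds. By Lemma \ref{envl}(iii),
$\{F(p_k)\}$ converges as well.

To identify the limit, use \eqref{threeeq} in $H_{V_k^{-1}}$ with $\tau=0$. It
gives
\begin{equation}\label{gap}
F(p_k)-F_*\le C_1\|r_k\|\big(\|x_k-x^*\|+\|r_k\|\big)
\qquad\text{for all }x^*\in\Omega .
\end{equation}
By (H3), $\|x_{k+1}-x_k\|\le C_2\|r_k\|$. So (P1) and the Cauchy--Schwarz
inequality give $\|x_k-x^*\|=O(\sqrt k)$. Also, (P1) implies
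$\liminf\sqrt k\,\|r_k\|=0$. Hence \eqref{gap} shows that the limit of $F(p_k)$ is
$F_*$. Since $-\nabla f(x^*)\in\partial g(x^*)$, inequality \eqref{interp} gives
\[
F(p_k)-F_*\ge\tfrac1{2L}\|\nabla f(p_k)-\nabla f(x^*)\|^2 .
\]
As $x_k-p_k\to0$, this proves (P2).

The sequences $\{x_k\}$ and $\{p_k\}$ have the same weak sequential cluster
points. These lie in $\Omega$ because $F$ is weakly lower semicontinuous. If $F$
is coercive, both sequences are bounded. This proves (P3).

Under quadratic growth, take $x^*=P_\Omega p_k$ in \eqref{gap}. With
$G_k=F(p_k)-F_*$ we obtain $G_k\le C_1\|r_k\|(\sqrt{G_k/\mu}+2\|r_k\|)$, so
$G_k\le C_3\|r_k\|^2$. By Lemma \ref{envl}(iii), $E_k\le C_4\|r_k\|_k^2$, and we
may take $C_4>\delta$. Now \eqref{rec} gives
$E_{k+1}\le(1+\eta_k)(1-\delta/C_4)E_k$ and $\delta\|r_k\|_k^2\le E_k$. Thus
$\|x_{k+1}-x_k\|$ decays geometrically, and (P4) follows from (P3).
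\end{proof}

The fourth lemma provides the extremal example. We identify $\R^4$ with $\C^2$.
The scalar product is the real part of $(x|y)=x_1\bar y_1+x_2\bar y_2$.

\begin{lemma}\label{planes}
For every $\rho>0$ there are complex lines $C,Q\subset\C^2$ with $C\cap Q=\{0\}$
and the following property. For $f=\frac\rho2d_Q^2$ and $g=\delta_C$, the map
$T=P_C(I-\nabla f)$ is complex linear, and the residual $r=a-Ta$ at $a=(1,0)$
satisfies
\begin{equation}\label{data}
\|r\|^2=s,\qquad(r|a)=2s(1-s)+is^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=(1+\rho)^{-1/2}$, so that $u^2=(1-s)/(1+s)$. Define
\[
b=\Big(s,\ \frac su\Big),\qquad
r=\Big(2s(1-s)+is^{3/2},\ \ u\big(2s^2+i\sqrt s\,(1-s)\big)\Big),\qquad p=a-r .
\]
Then
\[
(a|b)=s,\qquad\|b\|^2=s^2(2+\rho)=\rho s,\qquad(b|r)=2s^2-is^{3/2}.
\]
Since $4s^3+(1-s)^2=(1+s)(1-3s+4s^2)$, we also have
\[
\|r\|^2=4s^2(1-s)^2+s^3+s(1-s)(1-3s+4s^2)=s .
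\]
So $r$ satisfies \eqref{data}. Let $Q=\{x:(x|b)=0\}$ and $C=\C p$. As
$(b|p)=s-2s^2+is^{3/2}\ne0$, the set $C$ is a line that meets $Q$ only at $0$.

The gradient $\nabla f(x)=\rho(x|b)b/\|b\|^2$ is complex linear and
$\rho$-Lipschitz, and $\nabla f(a)=b$. Finally,
\[
(a-b-p\,|\,p)=(r-b\,|\,a-r)=(r|a)-\|r\|^2-(b|a)+(b|r)=0 .
\]
Hence $Ta=P_C(a-b)=p$, and $r$ is the residual at $a$.
\end{proof}

In this example $F$ is a positive definite quadratic form on $C$ and is infinite
elsewhere. So it has a unique minimizer and quadratic growth.

We now turn to the main results.

\begin{theorem}\label{T1}
Let $\rho>0$ and $s=\rho/(2+\rho)$.

\noindent\emph{(i)} In the normalized setting, take $\theta=(1+\rho)/(2+\rho)$ and
$\nu=1/(1+\rho)$ in \eqref{env}. Then $\Psi$ is convex, $\nabla\Psi$ is
$1$-Lipschitz, and
\begin{equation}\label{approx}
\|(1+s)\nabla\Psi(x)-(x-Tx)\|\le s\,\|x-Tx\|\qquad\text{for all }x\in H.
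\end{equation}

\noindent\emph{(ii)} For the problem of Lemma \ref{planes}, if a continuously
differentiable $\psi:\R^4\to\R$ satisfies
$\|\nabla\psi(x)-(x-Tx)\|\le s'\|x-Tx\|$ for all $x$, then $s'\ge s$.
\end{theorem}

\begin{proof}
(i) Here $\xi=\nu=1/(1+\rho)$, so $\ell=1$ in Lemma \ref{envl}. Fix $x$, let $q$
and $y$ be as in Lemma \ref{envl}(ii), and put
\[
r=x-Tx,\qquad e=x-q,\qquad d=\theta\big(\nabla f(x)-\nabla f(y)\big),\qquad
w=\nabla\Psi(x).
\]
Then $w=\nu e+\xi d$, and therefore
\begin{equation}\label{ids}
e+d=(1+\rho)w,\qquad w+d=\nu e+d/\theta .
\end{equation}
Since $e=\theta(x-y)$, inequality \eqref{coco} gives $\ip d{\rho e-d}\ge0$. By
\eqref{ids}, $\rho e-d=(1+\rho)(e-w)$. Thus
\begin{equation}\label{one}
\ip d{e-w}\ge0 .
\end{equation}
The optimality condition for $q$ is $\nu e-\nabla f(y)\in\partial g(q)$. Compare it
with \eqref{sub}. The monotonicity of $\partial g$, together with \eqref{ids} and
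$Tx-q=e-r$, gives
\begin{equation}\label{two}
\ip{r-w-d}{e-r}\ge0 .
\end{equation}
Adding \eqref{one} and \eqref{two}, we obtain
\[
0\le\ip{r-w}{e+d-r}=\ip{r-w}{(1+\rho)w-r}.
\]
So $w$ lies in the ball that has the segment from $r/(1+\rho)$ to $r$ as a
diameter. Its center is $r/(1+s)$ and its radius is $s\|r\|/(1+s)$. This is
\eqref{approx}.

(ii) On the circle $x(t)=\exp(it)a$, the residual is $r(t)=\exp(it)r$. By
\eqref{data}, $\|r(t)\|=\sqrt s$ and $\ip{r(t)}{x'(t)}=s^{3/2}$, while
$\|x'(t)\|=1$. Hence
\[
0=\int_0^{2\pi}\ip{\nabla\psi(x(t))}{x'(t)}\,dt\ge2\pi\sqrt s\,(s-s').\qedhere
\]
\end{proof}

The next theorem identifies the pairs $(\rho,\sigma)$ for which a small enough
$\lambda$ gives convergence. Put
\[
\rho_0(\sigma)=\frac{2c}{1-c},
\]
and note that
\begin{equation}\label{equiv}
\rho<\rho_0(\sigma)\iff s<c\iff\sigma<\frac{2\sqrt{1+\rho}}{2+\rho}.
\end{equation}

\begin{theorem}\label{T2}
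Let $\rho>0$, $\lambda>0$ and $\sigma\in(0,1)$.

\noindent\emph{(i)} If $\rho<\rho_0(\sigma)$ and
\begin{equation}\label{lam}
\lambda<\frac{c^2-s^2}{c^2(1+s)},
\end{equation}
then \emph{(H1)--(H3)} imply \emph{(P1)--(P4)}.

\noindent\emph{(ii)} If $\rho\ge\rho_0(\sigma)$, then for the problem of Lemma
\ref{planes}, with $V_k=I$, there are self-adjoint operators $\Lambda_k$ satisfying
\emph{(H3)} and a point $x_0$ such that $\|x_k\|$ and $\|x_k-Tx_k\|$ tend to infinity
geometrically. The same orbit is produced by a constant operator satisfying
\emph{(H3)}, which need not be self-adjoint.

\noindent\emph{(iii)} The conclusion of \emph{(ii)} also holds if
$0<c^2-s^2\le4s(1-s)^2$ and $\lambda>\dfrac{c^2-s^2}{s^3(1-s)}$.
\end{theorem}

\begin{proof}
(i) Fix $k$, work in $H_{V_k^{-1}}$, and drop the index. Let $r=x-Tx$ and
$v=\Lambda r$. Squaring $\|v-\lambda r\|\le\sigma\lambda\|r\|$ gives
\[
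2\lambda\ip rv\ge\|v\|^2+\lambda^2c^2\|r\|^2 .
\]
Let $\Psi$ be the envelope of Theorem \ref{T1}, and let $\zeta=1-(1+s)\lambda$.
Condition \eqref{lam} says that $\zeta>s^2/c^2$. By \eqref{desc} and
\eqref{approx},
\begin{align*}
(1+s)\big(\Psi(x)-\Psi(x-v)\big)
&\ge\ip rv-s\|r\|\|v\|-\frac{1+s}2\|v\|^2\\
&\ge\frac{\zeta}{2\lambda}\|v\|^2-s\|r\|\|v\|+\frac{\lambda c^2}2\|r\|^2
\ \ge\ \frac\lambda2\Big(c^2-\frac{s^2}\zeta\Big)\|r\|^2 .
\end{align*}
The last coefficient is positive and independent of $k$. So \eqref{decrease}
holds, and Lemma \ref{conv} applies.

(ii), (iii) Let $a$ and $r$ be as in Lemma \ref{planes}. For real $t$, put
$\omega=\lambda(t+is^{3/2})$. By \eqref{data},
\[
\|\omega a-\lambda r\|^2=\lambda^2\big(t^2-4s(1-s)t+s(1-s^2)\big).
\]
Hence
\begin{equation}\label{adm}
\|\omega a-\lambda r\|\le\sigma\lambda\|r\|
\iff t\big(4s(1-s)-t\big)\ge s(c^2-s^2).
\end{equation}
In case (ii) we have $s\ge c$, and $t=0$ satisfies \eqref{adm}. In case (iii) take
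$t=(c^2-s^2)/(2(1-s))$. Then $0<t\le2s(1-s)$, so
$t(4s(1-s)-t)\ge2s(1-s)t=s(c^2-s^2)$. In both cases $\lambda s^3>2t$, and therefore
\[
|1-\omega|^2\ge1-2\lambda t+\lambda^2s^3>1 .
\]

Let $x_k=(1-\omega)^ka$. Since $T$ is complex linear, the residual at $x_k$ is
$r_k=(1-\omega)^kr$, and $\|\omega x_k-\lambda r_k\|\le\sigma\lambda\|r_k\|$. Lemma
\ref{refl}, applied in $\R^4$, gives self-adjoint operators $\Lambda_k$ satisfying
(H3) with $\Lambda_kr_k=\omega x_k$. Thus $\{x_k\}$ is generated by \eqref{alg}. The
constant operator
\[
\Lambda x=\lambda x+\frac{(x|r)}{\|r\|^2}(\omega a-\lambda r)
\]
also satisfies (H3) and maps each $r_k$ to $\omega x_k$.
\end{proof}

\begin{remark}
Fix $\sigma$ and let $\rho$ increase to $\rho_0(\sigma)$. By parts (i) and (iii),
the supremum of the values of $\lambda$ that guarantee a vanishing residual has
exact order $\rho_0(\sigma)-\rho$.
\end{remark}

We next ask when no damping is needed. Let $\sigma_0=0.5436\ldots$ be the real root
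of $\sigma^3+\sigma^2+\sigma=1$, and define
\[
\rho_1(\sigma)=
\begin{cases}
\dfrac2{1+\sigma},&0<\sigma\le\sigma_0,\\[2ex]
\dfrac{c(2+c)}{1+c},&\sigma_0<\sigma<1 .
\end{cases}
\]

\begin{theorem}\label{T3}
Let $\rho>0$ and $\sigma\in(0,1)$.

\noindent\emph{(i)} If $\rho<\rho_1(\sigma)$ and $0<\lambda\le1$, then
\emph{(H1)--(H3)} imply \emph{(P1)--(P4)}.

\noindent\emph{(ii)} If $\rho\ge\rho_1(\sigma)$ and $\lambda=1$, there is an instance
of \emph{(H1)--(H3)} in dimension at most two with $x_k=(-1)^kx_0\ne0$. In it,
$V_k=I$, the operator $\Lambda_k$ is constant and self-adjoint, and
$f=\frac12\rho_1(\sigma)d_Q^2$, $g=\delta_C$ for subspaces $C,Q$ with
$C\cap Q=\{0\}$.
\end{theorem}

\begin{proof}
Consider the polynomial
\[
\chi(t)=(1-t\sigma)^2-2t(1-\sigma)=1-2t+\sigma^2t^2
=\big(1-(1+c)t\big)\big(1-(1-c)t\big).
\]
On $[0,1]$ it is nonnegative exactly when $t\le1/(1+c)$. Since
$\chi(\sigma)=(1-\sigma)(1-\sigma-\sigma^2-\sigma^3)$, we have $\sigma\le1/(1+c)$
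if and only if $\sigma\le\sigma_0$. Put $\tau=\min\{\sigma,1/(1+c)\}$. Then
\begin{equation}\label{tau}
\chi(\tau)\ge0,\qquad
\rho_1(\sigma)=\frac{2(1-\sigma)(1-\tau^2)}{(1-\tau\sigma)^2}.
\end{equation}
Indeed, for $\tau=\sigma$ the quotient is $2/(1+\sigma)$. For $\tau=1/(1+c)$ we have
$\chi(\tau)=0$, and the quotient is $(1-\tau^2)/\tau=c(2+c)/(1+c)$.

(i) Let $K=\rho/(1-\tau^2)$. By \eqref{tau},
\[
\delta:=1-\sigma-\frac K2(1-\tau\sigma)^2>0 .
\]
Together with $\chi(\tau)\ge0$, this gives $K\tau<1$. Let $\Psi$ be the envelope
with
\[
\theta=1,\qquad\nu=K\tau^2+\frac{1-K\tau}\sigma>0 .
\]
Fix $k$, work in $H_{V_k^{-1}}$, and drop the index. For $q\in\dom g$, $e=x-q$ and
$r=x-Tx$, Lemma \ref{three} reads
\[
F(Tx)\le F(q)+(1-K\tau)\ip re-\Big(1-\frac K2\Big)\|r\|^2+\frac{K\tau^2}2\|e\|^2 .
\]
Insert $\ip re\le\frac\sigma2\|r\|^2+\frac1{2\sigma}\|e\|^2$ and minimize over $q$.
The result is
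\[
F(Tx)+\frac{\nu\sigma^2}2\|r\|^2\le\Psi(x)-\delta\|r\|^2 .
\]
The point $z=x-\lambda^{-1}\Lambda r$ satisfies $\|z-Tx\|\le\sigma\|r\|$. Hence
$\Psi(z)\le\Phi(z,Tx)\le\Psi(x)-\delta\|r\|^2$. The next iterate is
$(1-\lambda)x+\lambda z$, and $\Psi$ is convex. So \eqref{decrease} holds with the
constant $\lambda\delta$, and Lemma \ref{conv} applies.

(ii) Write $\rho_1=\rho_1(\sigma)$. If $\sigma\le\sigma_0$, take $H=C=\R$,
$Q=\{0\}$ and $\Lambda=1+\sigma$. Then $x_{k+1}=(1-(1+\sigma)\rho_1)x_k=-x_k$.

Now let $\sigma>\sigma_0$. Then $\tau<\sigma$, $\chi(\tau)=0$ and
$\rho_1=(1-\tau^2)/\tau$. Since $\tau/(1+\tau^2)<\sigma/(1+\sigma^2)$, there are
vectors $r,e\in\R^2$ with
\[
\|r\|=1,\qquad\|e\|=\sigma,\qquad\ip re=\frac{\tau(1+\sigma^2)}{1+\tau^2}.
\]
The last equality says that $n=r-\tau e\ne0$ is orthogonal to $e-\tau r$. Put
\[
x_0=\frac{r+e}2,\qquad p=\frac{r-e}2,\qquad Q=n^\perp,\qquad C=\R p .
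\]
Let $P$ be the projector onto $\R n$, so that $\nabla f=\rho_1P$. From
$(1-\tau^2)r=n+\tau(e-\tau r)$ we get $Pr=n/(1-\tau^2)$, and also $Pe=\tau Pr$. In
particular $Pp\ne0$, so $C\cap Q=\{0\}$. Moreover
$\nabla f(x_0)=\frac{1+\tau}{2\tau}n$, and
\begin{align*}
4\tau\ip{x_0-\nabla f(x_0)-p}{p}
&=\ip{(\tau-1)r+\tau(1+\tau)e}{r-e}\\
&=\tau-1-\tau(1+\tau)\sigma^2+(1+\tau^2)\ip re=-\chi(\tau)=0 .
\end{align*}
Thus $Tx_0=p$ and $x_0-Tx_0=r$. By Lemma \ref{refl}, there is a self-adjoint
$\Lambda$ with $\|\Lambda-I\|\le\sigma$ and $\Lambda r=r+e=2x_0$. Then $x_1=-x_0$,
and the claim follows by linearity.
\end{proof}

\begin{remark}\label{weak}
For scalar relaxation, \cite{CTZ} proves weak convergence on every solvable
problem. In infinite dimension this does not follow from (H1)--(H3), whatever
$\rho$, $\lambda$ and $\sigma$ are. Let $H$ have the orthonormal basis
$e_0,e_1,\ldots$, let $h=\min\{\rho,1/\lambda\}$, and take
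\[
g=0,\qquad f(x)=\frac h2\sum_{j\ge1}2^{-j}\ip x{e_j}^2,\qquad V_k=I,\qquad
x_0=\sum_{j\ge1}\frac{e_j}j .
\]
By Lemma \ref{refl}, we can choose $\Lambda_k$ with
$\Lambda_kr_k=\lambda r_k+\sigma\lambda\|r_k\|e_0$. For $2^{j-1}<k\le2^j$ we have
$\|r_k\|\ge h2^{-j}(1-2^{-j})^k/j\ge h2^{-j}/(4j)$. Hence $\sum\|r_k\|=\infty$ and
$\ip{x_k}{e_0}\to-\infty$.
\end{remark}

For self-adjoint operators, Theorem \ref{T2} is a statement about the ratio of the
spectral bounds.

\begin{corollary}\label{ratio}
Let $\rho>0$ and $\kappa>1$. The following are equivalent.

\noindent\emph{(a)} There is $m>0$ such that $x_k-T_kx_k\to0$ whenever \emph{(H1)}
and \emph{(H2)} hold and each $\Lambda_k$ is self-adjoint, commutes with $U_k$ and
satisfies $mI\preceq\Lambda_k\preceq\kappa mI$.

\noindent\emph{(b)}
$\displaystyle\kappa<\Big(\frac{\sqrt{1+\rho}+1}{\sqrt{1+\rho}-1}\Big)^2$.

\noindent If \emph{(b)} holds, then \emph{(P1)--(P4)} hold in the situation of
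\emph{(a)} for all sufficiently small $m$.
\end{corollary}

\begin{proof}
For self-adjoint operators commuting with $U_k$, the spectral bounds are
equivalent to (H3) with $\lambda=m(\kappa+1)/2$ and
$\sigma=(\kappa-1)/(\kappa+1)$. By \eqref{equiv}, (b) is equivalent to
$\rho<\rho_0(\sigma)$. Apply parts (i) and (ii) of Theorem \ref{T2}.
\end{proof}

\begin{remark}
Condition (b) can be written $(\sqrt\kappa-1)(\sqrt{1+\rho}-1)<2$. This is the
classical condition, going back to Strang \cite{St}, for $XY+YX$ to be positive
definite whenever $X,Y$ are positive definite with condition numbers $\kappa$ and
$1+\rho$. Theorem \ref{T1} is what supplies the number $1+\rho$. The form of
\eqref{env} was suggested by a computation with Zames--Falb multipliers \cite{ZF},
in the spirit of \cite{LRP}. The proofs above do not use that theory.
\end{remark}

\section{Applications}

\subsection{Application to variational inequalities}

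The positive results do not extend to the cocoercive variational inequalities
considered in \cite{CTZ}, even without constraints. The obstruction is a slow
rotation, which is a familiar source of instability under relative errors; compare
\cite{SS}.

\begin{proposition}\label{mono}
Let $H=\R^n$, let $\gamma,\beta>0$, let $U$ be symmetric positive definite, and
suppose that $\Lambda U$ is not symmetric. There is a linear, strongly monotone and
$\beta$-cocoercive operator $M$ such that \eqref{alg}, with the constant parameters
$\gamma,U,\Lambda$, has an unbounded orbit both for $(A,B)=(0,M)$ and for
$(A,B)=(M,0)$.
\end{proposition}

\begin{proof}
Let $S$ be the skew part of $\Lambda U$, divided by its norm. Then
$\tr(\Lambda US)<0$. Put $M=\varepsilon S+2\beta\varepsilon^2I$. For
$0<\varepsilon\le1/(2\beta)$,
\[
\beta\|Mx\|^2\le\beta(\varepsilon^2+4\beta^2\varepsilon^4)\|x\|^2
\le2\beta\varepsilon^2\|x\|^2=\ip{Mx}x .
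\]
For both splittings, $I-T=\varepsilon\gamma US+O(\varepsilon^2)$. For small
$\varepsilon$, the iteration matrix $I-\Lambda(I-T)$ therefore has trace greater
than $n$, and so has spectral radius greater than one.
\end{proof}

Thus a fixed symmetric relaxation matrix must commute with a fixed metric if the
method is to solve all inclusions \eqref{incl}. Taking $U=I$ and
$\Lambda=\lambda(I+\sigma J)$, with $J$ the rotation of $\R^2$ by a right angle,
shows that \eqref{ball} is insufficient for \eqref{incl} for every $\sigma>0$.

\subsection{Application to constrained least squares}

Let $C\subset\R^n$ be a nonempty polytope, let $f(x)=\frac12\|Gx-b\|^2$ with
$G\ne0$, and let $g=\delta_C$. Then (H1) holds with $L=\|G\|^2$. The LASSO problem
of \cite{CTZ} is the case in which $C$ is an $\ell_1$ ball.

\begin{corollary}
For this problem, assume \emph{(H2)}, \emph{(H3)} and the parameter conditions of
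Theorem \ref{T2}\emph{(i)} or Theorem \ref{T3}\emph{(i)}. Then the sequence
\eqref{alg} converges R-linearly to a solution.
\end{corollary}

\begin{proof}
Let $x^*\in\Omega$. By optimality, $F(x)-F_*\ge\frac12\|Gx-Gx^*\|^2$ for $x\in C$,
and so $\Omega=\{x\in C:Gx=Gx^*\}$. Hoffman's bound \cite{Ho} gives $h>0$ with
$d_\Omega(x)\le h\|Gx-Gx^*\|$ for all $x\in C$. Hence $F$ has quadratic growth, and
(P4) applies.
\end{proof}

\subsection{Application to split feasibility}

Let $C$ and $Q$ be closed convex subsets of two Hilbert spaces, and let $G$ be a
linear map between them with $\|G\|\le1$. Assume that $Gx\in Q$ for some $x\in C$.
With $f(x)=\frac12d_Q^2(Gx)$, $g=\delta_C$ and $V_k=\gamma I$, the scheme
\eqref{alg} becomes
\[
x_{k+1}=x_k+\Lambda_k\Big(P_C\big(x_k-\gamma G^*(I-P_Q)Gx_k\big)-x_k\Big).
\]
Theorems \ref{T2} and \ref{T3} apply with $\rho=\gamma$. Their counterexamples are
iterations of this form, with $G=I$ and $G=\sqrt{\rho_1(\sigma)/\gamma}\,I$
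respectively. So both thresholds remain exact within split feasibility problems.
The case $\gamma=1$, $G=I$ is the method of alternating projections.

\begin{corollary}
Consider $x_{k+1}=x_k+\Lambda_k(P_CP_Qx_k-x_k)$, where $C$ and $Q$ are intersecting
closed convex sets and the $\Lambda_k$ are self-adjoint. Let $\kappa>1$ and
$\sigma\in(0,1)$.

\noindent\emph{(i)} There is $m>0$ for which
$mI\preceq\Lambda_k\preceq\kappa mI$ always implies $x_k-P_CP_Qx_k\to0$ if and only
if $\kappa<17+12\sqrt2$.

\noindent\emph{(ii)} The bound $\|\Lambda_k-I\|\le\sigma$ always implies
$x_k-P_CP_Qx_k\to0$ if and only if $\sigma^2<(\sqrt5-1)/2$.
\end{corollary}

\begin{proof}
Part (i) is Corollary \ref{ratio} with $\rho=1$, for which the example of Lemma
\ref{planes} has $T=P_CP_Q$. For (ii), note that $\rho_1$ is continuous and strictly
decreasing, and equals $1$ when $\sigma^2=c=(\sqrt5-1)/2$. Below this value of
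$\sigma$, use Theorem \ref{T3}(i). At this value, the example of Theorem
\ref{T3}(ii) has $T=P_CP_Q$, and it serves for all larger $\sigma$ too.
\end{proof}

\section{Numerical values}

Table \ref{tab} evaluates the two thresholds at the three step sizes used in the
experiments of \cite{CTZ}. The entries are rounded values of the formulas in
Section 3. Each is a supremum, and $\kappa=(1+\sigma)/(1-\sigma)$ is the
corresponding spectral ratio.

\begin{table}[h]
\centering
\caption{Critical values of $\sigma$ and $\kappa$ for $U_k=I$ and
$\gamma_k=\gamma$.}
\label{tab}
\medskip
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{some $\lambda>0$}&\multicolumn{2}{c}{every $\lambda\in(0,1]$}\\
$\gamma$&$\sigma$&$\kappa$&$\sigma$&$\kappa$\\
\hline
$1/(2L)$&$0.9798$&$97.99$&$0.9598$&$48.72$\\
$1/L$&$0.9428$&$33.97$&$0.7862$&$8.35$\\
$1.9/L$&$0.8733$&$14.79$&$0.0526$&$1.11$\\
\hline
\end{tabular}
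\end{table}

For example, with $\gamma=1/L$, the theorems of \cite{CTZ} admit scalar relaxation
parameters below $3/2$. By Theorem \ref{T3}, properties (P1)--(P4) hold for every
sequence of self-adjoint relaxation operators with spectra in $[0.214,1.786]$. A
fixed symmetric matrix with spectrum in $[0.213,1.787]$ can already produce a
cycle.

\section{Conclusions}

For convex minimization, the scalar relaxation parameter of variable metric
forward-backward splitting can be replaced by arbitrarily varying operators, up to
a definite limit. Under (H1)--(H3), a vanishing residual is guaranteed for some
$\lambda$ exactly when $\rho<\rho_0(\sigma)$, and for all $\lambda\le1$ exactly when
$\rho<\rho_1(\sigma)$. The first limit is caused by the interaction of the forward
and backward steps, since it is absent when $g=0$, and damping cannot remove it.
For a prescribed $\lambda\in(0,1)$, the critical value of $\rho$ lies between
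$\rho_1(\sigma)$ and $\rho_0(\sigma)$. Its exact value is left open.

\end{document}
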